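# Subquadratic algorithms for the robust sizing of a stand-alone energy system under budgeted demand uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-stage robust sizing of an off-grid system with renewable sources, one battery bank and a fuel generator of constant unit cost. The demand is subject to one integer budget of uncertainty $k$. Billionnet, Costa and Poirion solved the recourse problem, which asks for the worst scenario for a given design, in time quadratic in the number $T$ of periods. We give a deterministic scheme which finds, in $\tilde O(T/\varepsilon^4)$ arithmetic operations, a scenario that respects the budget and costs at least $1-\varepsilon$ times as much as the worst one. We also solve the problem exactly in expected time $O(Tk^{0.999})$, using a recent $(\min,+)$ product algorithm. For polynomially bounded integer data we obtain the bound $\tilde O(T\kappa)$, where $\kappa$ is the usable capacity of the battery. For such data, solving the problem for all budgets is equivalent, up to logarithmic factors, to a $(\max,+)$-convolution of length $\Theta(T)$ with entries $O(\kappa)$. Finally, a logarithmic number of calls to these algorithms gives an optimal or near-optimal design.

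# 1 Introduction

An isolated energy park must be sized before its demand is known. With the budgeted uncertainty of [5], this leads to a min-max-min problem whose inner max-min part is called the recourse problem. Such problems are hard in general; see [16] for a recent classification. In [4], two-stage robust network design is shown to be NP-hard, and tractable networks, including those of lot-sizing, are identified. In [2] and [6], worst scenarios of inventory problems are computed by dynamic programming. The closest work is that of Billionnet, Costa and Poirion [7], whose main result is an $O(T^2)$ algorithm for the recourse problem of a park with a battery. Their recurrence can be run in time $O(Tk)$ for a budget $k$, and we know of no faster method. They solve the sizing problem itself by constraint generation, for which they establish finite convergence.

In this paper, we keep the model for which that result is proved: one battery bank, a constant fuel price and one integer budget $1\le k\le T$ on the demand. We count arithmetic operations and comparisons, and $\tilde O$ hides powers of $\log T$. We obtain four results.

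1. A deterministic $(1-\varepsilon)$-approximation of the recourse problem in time $\tilde O(T/\varepsilon^4)$, for arbitrary data and with no violation of the budget (Proposition 6).
2. An exact solution in expected time $O(Tk^{0.999})$ for arbitrary data, and in deterministic time $\tilde O(T\kappa)$ for polynomially bounded integer data (Proposition 3).
3. For such integer data, an equivalence between the recourse problem for all budgets and $(\max,+)$-convolution, which preserves both the length and the size of the numbers (Propositions 3 and 8).
4. For rational data, an optimal or near-optimal design from $O(\log N)$ recourse problems, where $N$ bounds the number of units of each kind (Proposition 7).

The first result is the main one. The fuel consumed is a small difference between large demands and the content of the battery, so the data cannot simply be rounded. We get around this with a Monge property (Proposition 4). The exact bounds combine the structure of the problem with known convolution algorithms. In particular, the exponent $0.999$ comes from Alman and Vassilevska Williams [3], and the bound $\tilde O(T\kappa)$ uses the method of Bringmann and Cassis [9].

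In Section 2 we recall the system. In Section 3 we give a formula for the fuel consumed in one scenario, and in Section 4 we apply it to the robust model. Section 5 treats the recourse problem and Section 6 the sizing problem. The annexes contain the reductions to and from convolution.

# 2 System operation

We use the notation of [7]. A design is an integer vector $x=(x^p,x^w,x^b)$ of numbers of photovoltaic panels, wind turbines and battery elements. Its coordinates lie between $0$ and $N^p_{max},N^w_{max},N^b_{max}$, and it costs $Cx=C^px^p+C^wx^w+C^bx^b$.

In period $t\in\{1,\dots,T\}$, a panel produces $E^p_t$ and a turbine $E^w_t$. A battery element has capacity $K$ and can charge at most $E^{in}$ and discharge at most $E^{out}$ per period. One unit taken from the battery delivers $\gamma\in(0,1)$ units, so the usable capacity is
$$\kappa=\gamma x^bK .$$
The battery is initially empty. The generator supplies any shortfall at unit cost $C^g$. All costs are nonnegative.

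# 3 The problem without uncertainty

Fix $x$, and let $d_t$ be the demand minus the renewable production in period $t$. The least fuel consumption $G(d)$ is the minimum of $\sum_t e^g_t$ over nonnegative $e^g,e^{in},e^{out},e^b$ such that $e^b_0=0$ and, for all $t$,
$$e^g_t+\gamma e^{out}_t-e^{in}_t\ge d_t, \tag{1}$$
$$e^{in}_t\le x^bE^{in},\quad e^{out}_t\le x^bE^{out},\quad e^b_t=e^b_{t-1}+e^{in}_t-e^{out}_t\le x^bK. \tag{2}$$
Write $a^+=\max(a,0)$ and define the convex nondecreasing functions
$$\phi_0(a)=(a-\gamma x^bE^{out})^+,\qquad \phi_1(a)=\max(a,\ \gamma a,\ -\gamma x^bE^{in}).$$
The following formula is of the same kind as the cut formulas of [4].

**Proposition 1.** *With $z_0=1$,*
$$G(d)=\max_{z\in\{0,1\}^T}\ \sum_{t=1}^T\big[\phi_{z_t}(d_t)-\kappa(z_t-z_{t-1})^+\big]. \tag{3}$$

*Proof.* Take a feasible $e$ and put $y_t=\gamma e^b_t\in[0,\kappa]$. Constraints (1) and (2) give $e^g_t\ge\phi_0(d_t)$. They also show that
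$$e^g_t+y_{t-1}-y_t=e^g_t+\gamma e^{out}_t-\gamma e^{in}_t$$
is at least each of $d_t$, $\gamma d_t$ and $-\gamma x^bE^{in}$. Hence $e^g_t\ge\phi_{z_t}(d_t)+z_t(y_t-y_{t-1})$ for every $z$. Moreover,
$$\sum_tz_t(y_t-y_{t-1})=z_Ty_T-\sum_t(z_t-z_{t-1})y_{t-1}\ge-\kappa\sum_t(z_t-z_{t-1})^+ .$$
So $G(d)$ is at least the right-hand side of (3).

Conversely, use the greedy operation of [7]: store as much of each surplus as possible, and cover as much of each deficit as possible from the battery. With $w_t=\phi_1(d_t)-\phi_0(d_t)-y_{t-1}$, it gives
$$e^g_t=\phi_0(d_t)+w_t^+,\qquad y_t=\min(\kappa,(-w_t)^+).$$
Let $G_t$ be the fuel it uses up to time $t$. Let $Q_t(\beta)$ be the maximum of the first $t$ terms of (3) subject to $z_t=\beta$, with $Q_0(1)=0$ and $Q_0(0)=-\infty$. We claim that
$$G_t=\max(Q_t(1),Q_t(0)),\qquad G_t-y_t=\max(Q_t(1),Q_t(0)-\kappa).$$
This holds for $t=0$. If it holds for $t-1$, then $Q_t(0)=G_{t-1}+\phi_0(d_t)$ and $Q_t(1)=Q_t(0)+w_t$. Thus $G_t=Q_t(0)+w_t^+$ and $G_t-y_t=Q_t(0)+\max(w_t,-\kappa)$, which is the claim for $t$. Taking $t=T$ proves (3). □

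**Remark 1.** The numbers $Q_t(0)$ and $Q_t(1)$ play the role of the two values kept per state in [7]. Indexing them by the budget spent gives an $O(Tk)$ algorithm for the recourse problem below.

# 4 A robust model

The demand in period $t$ is $D_t+\delta_t\Delta_t$, where $\Delta_t\ge0$, $0\le\delta_t\le1$ and $\sum_t\delta_t\le k$. The integer $k$ is called $\bar\delta$ in [7]. Put $\hat D_t=D_t-E^p_tx^p-E^w_tx^w$. The recourse problem and the robust problem are
$$R(x):\quad F_x(k)=\max_\delta\ G\big((\hat D_t+\delta_t\Delta_t)_t\big),\qquad\qquad RP:\quad \min_x\ Cx+C^gF_x(k).$$
We omit the index $x$ when the design is fixed. By (3), the function maximized in $R(x)$ is convex in $\delta$. The uncertainty set has integer vertices, so we may take $\delta\in\{0,1\}^T$.

Put $F^\circ=\sum_t\phi_0(\hat D_t)\ge0$ and
$$c_t(z,\delta)=\phi_z(\hat D_t+\delta\Delta_t)-\phi_0(\hat D_t).$$
We say that the data are *integer* if $\kappa\ge1$ and the $4T$ numbers $c_t(z,\delta)$ are integers of absolute value $T^{O(1)}$.

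A *window* is a set $(l,r]=\{l+1,\dots,r\}$. A *labelling* of it consists of an entry state $z_l\in\{0,1\}$ and of pairs $(z_t,\delta_t)\in\{0,1\}^2$ for $l<t\le r$. Its *weight* is $\sum_t\delta_t$ and its *profit* is
$$\sum_{l<t\le r}\big[c_t(z_t,\delta_t)-\kappa(z_t-z_{t-1})^+\big].$$
A *plan* is a labelling whose entry state is $1$ if $l=0$, and $0$ otherwise. Proposition 1 gives
$$F(k)=F^\circ+\Pi, \tag{4}$$
where $\Pi$ is the largest profit of a plan on $(0,T]$ of weight at most $k$. It also shows that the scenario $\delta$ of any plan on $(0,T]$ consumes at least $F^\circ$ plus the profit of the plan.

We use two immediate facts.

- Plans on disjoint windows can be joined into a plan on any window containing them, by filling the gaps with $(0,0)$. Weights add, and the profit is at least the sum of the profits.
- A plan on $(0,T]$ splits into *pieces*. These are the maximal runs with $z_t=1$, called *episodes*, and the periods labelled $(0,1)$, called *peaks*. Each piece is a plan on its own window, and weights and profits add exactly.

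# 5 Solving the recourse problem

## 5.1 Exact solution

The convolution of two sequences is $(f\star g)(m)=\max_{i+j=m}[f(i)+g(j)]$. For a window $W=(l,r]$ and $0\le j\le r-l$, let $A^{\alpha\beta}_W(j)$ be the largest profit of a labelling of weight $j$ with $z_l=\alpha$ and $z_r=\beta$. If $W'$ immediately follows $W$, then
$$A^{\alpha\beta}_{W\cup W'}=\max_{\zeta\in\{0,1\}}A^{\alpha\zeta}_W\star A^{\zeta\beta}_{W'}. \tag{5}$$
Call a sequence *$\kappa$-concave* if it lies at most $\kappa$ below its least concave majorant. The next proposition bounds the lack of concavity by one battery load, whatever the length of the window and the size of the deviations.

**Proposition 2.** *Every sequence $A^{\alpha\beta}_W$ is $\kappa$-concave.*

*Proof.* Let $j_1<j_2$ be consecutive vertices of the majorant, and let $\lambda$ be its slope between them. Define the score of a labelling as its profit minus $\lambda$ times its weight. Among labellings with end states $\alpha,\beta$, the largest score $M$ is attained by some $X_1$ of weight $j_1$ and some $X_2$ of weight $j_2$.

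For $l\le t\le r$, let $Y_t$ follow $X_2$ up to $t$ and $X_1$ afterwards, and let $Y'_t$ do the opposite. Both have end states $\alpha,\beta$. Compared with $X_1$ and $X_2$, only the two penalties between $t$ and $t+1$ change. If both new penalties equal $\kappa$, so did both old ones. Hence their sum increases by at most $\kappa$, and the scores of $Y_t$ and $Y'_t$ add up to at least $2M-\kappa$. The score of $Y'_t$ is at most $M$, so that of $Y_t$ is at least $M-\kappa$.

As $t$ goes from $l$ to $r$, the weight of $Y_t$ moves from $j_1$ to $j_2$ in steps of at most one. Therefore $A^{\alpha\beta}_W(j)\ge M+\lambda j-\kappa$ for all $j_1\le j\le j_2$. □

**Proposition 3.** *The values $F(0),\dots,F(k)$ and an optimal plan for the budget $k$ can be computed within the following bounds.*

*(a) Expected time $O(Tk^{0.999})$ for arbitrary real data. The answer is always correct.*

*(b) Time $O(T\mu(2k,10\kappa)\log^2T)$ for integer data, provided that two sequences of length $n$ with entries in $\{0,\dots,U\}$ can be convolved in time $n\mu(n,U)$, with $\mu\ge1$ nondecreasing in $n$. In particular, deterministic time $\tilde O(T\kappa)$ suffices.*

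*Proof.* Apply (5) along a balanced binary tree of windows, keeping only the indices $j\le k$. There are $O(T/2^i)$ nodes of height $i$. Each requires eight convolutions of length $O(\min(2^i,k))$. The values $F(j)$ are read at the root using (4). A plan is recovered from the root downwards by one linear scan per node.

(a) By [3, Theorem 2], the $(\min,+)$ product of two real $n\times n$ matrices has a Las Vegas algorithm with expected time $O(n^{2.998})$. By [8], a convolution of length $n$ reduces to $O(\sqrt n)$ such products of order $O(\sqrt n)$. It therefore takes expected time $O(n^{1.999})$. Summing over the heights gives $O(Tk^{0.999})$.

(b) By Proposition 2, all the sequences are $\kappa$-concave, and truncation preserves this property. Annex 1 reduces the convolution of two such sequences of length $O(n)$ to convolutions with entries in $\{0,\dots,10\kappa\}$, of total length $O(n\log n)$. Here each of them has length at most $2k$. So each level of the tree costs $O(T\mu(2k,10\kappa)\log T)$. Finally, multiplying $\sum_iX^iY^{f(i)}$ by $\sum_jX^jY^{g(j)}$ with the fast Fourier transform gives $\mu=\tilde O(U)$. □

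Any faster convolution algorithm can be substituted in this proof; see [17] for further work on the $(\min,+)$ product. Annex 2 proves the converse of (b) for $k=T$: a convolution of length $n$ with entries at most $U$ can be read from one instance with $T=2n$ and $\kappa=3U$. An exact near-linear algorithm for all budgets would thus give one for convolution.

## 5.2 Approximation in near-linear time

We treat very profitable episodes and all other pieces differently, as Ibarra and Kim [12] treat large and small knapsack items. For a very profitable episode we round the profit and keep the exact weight. The difficulty is that there are $\Theta(T^2k)$ choices of a window and a weight.

Put $u_t=c_t(1,1)-c_t(1,0)\ge0$. Let $\mathrm{top}(l,r,j)$ be the sum of the $\min(j,r-l)$ largest $u_t$ in $(l,r]$. The best episode on $(l,r]$ of weight at most $j$ has profit
$$p(l,r,j)=\sum_{l<t\le r}c_t(1,0)+\mathrm{top}(l,r,j)-\kappa\,\mathbf 1_{l>0}.$$
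After $O(T\log T)$ preprocessing, $p$ can be evaluated in time $O(\log T)$. It suffices to keep, for each prefix of periods, a version of a persistent search tree on the ranks of the $u_t$, storing counts and sums.

Let $h:\{0,\dots,T\}\to\{0,\dots,k,\infty\}$ be nonincreasing. We think of $h(l)$ as the weight needed to earn a certain profit by time $l$. Appending an episode of profit at least $v$ gives the function
$$(\mathcal E_vh)(r)=\min\{h(l)+j:\ 0\le l<r'\le r,\ j\ge0,\ p(l,r',j)\ge v\},$$
where values above $k$ are replaced by $\infty$.

The next proof uses monotone matrix searching [1]. A similar combination with sums of largest values solves the task *Holiday* of the 2014 International Olympiad in Informatics. What we need in addition is that the monotonicity holds for an arbitrary $h$, and when the time and the budget vary together.

**Proposition 4.** *The function $\mathcal E_vh$, with a minimizer for each finite value, can be computed in time $O(T\log^3T)$.*

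*Proof.* A *row* is a pair $(r,m)$ with $1\le r\le T$ and $0\le m\le k$. An index $l$ is *admissible* for it if $l<r$ and $h(l)\le m$. We then put $\Psi_{r,m}(l)=p(l,r,m-h(l))$. Write $(r,m)\preceq(r',m')$ if $r\le r'$ and $m\ge m'$.

*Step 1: a Monge inequality.* Let $\bar u=\max_tu_t$, and let $n_\xi(t)$ be the number of $s\le t$ with $u_s>\xi$. Then
$$\begin{aligned}\mathrm{top}(l,r,m-h(l))&=\int_0^{\bar u}\min\big(m-h(l),\,n_\xi(r)-n_\xi(l)\big)\,d\xi\\&=\int_0^{\bar u}\Big[n_\xi(r)-h(l)+\min\big(m-n_\xi(r),\,h(l)-n_\xi(l)\big)\Big]d\xi .\end{aligned}$$
Apart from the last minimum, every term of $\Psi_{r,m}(l)$ depends on the row only or on $l$ only. The first argument of this minimum is nonincreasing along $\preceq$, and the second is nonincreasing in $l$. For $Y\ge Y'$, the difference $\min(X,Y)-\min(X,Y')$ is nondecreasing in $X$. So, if $(r,m)\preceq(r',m')$ and $l<l'$ are admissible for both rows,
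$$\Psi_{r',m'}(l)-\Psi_{r',m'}(l')\le\Psi_{r,m}(l)-\Psi_{r,m}(l'). \tag{6}$$

It follows that the largest admissible maximizer is nondecreasing along $\preceq$. Indeed, suppose it is $l'$ for $(r,m)$ and $l<l'$ for $(r',m')$. Then $l<l'<r\le r'$ and $h(l')\le h(l)\le m'\le m$, so both indices are admissible for both rows. The right-hand side of (6) is then at most $0$, while the left-hand side is positive, a contradiction. The same argument applies when the indices are restricted to an interval.

*Step 2: one value of $m$.* Fix $m$ and a box $[l_1,l_2]\times[r_1,r_2]$. For each $r$, the admissible indices in $[l_1,l_2]$ form an interval, which is nonempty from some $r$ onwards. Among these rows, scan the middle one and recurse on both sides, splitting the indices at its largest maximizer. By Step 1, this finds all row maxima in the box, with their largest maximizers. It uses $O((l_2-l_1+r_2-r_1+1)\log T)$ evaluations of $p$.

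*Step 3: all values of $m$.* Let $\rho(m)$ be the least $r$ such that $\Psi_{r,m}(l)\ge v$ for some admissible $l$, or $\infty$ if there is none. The function $\rho$ is nonincreasing, and
$$(\mathcal E_vh)(r)=\min\{m:\rho(m)\le r\}.$$
If $\rho(m)$ is finite, let $\Lambda(m)$ be the largest maximizer of the row $(\rho(m),m)$. These rows form a chain for $\preceq$, so $\Lambda$ is nonincreasing too.

We recurse on an interval of values of $m$, with a box that contains $(\Lambda(m),\rho(m))$ whenever $\rho(m)$ is finite. Apply Step 2 to the median $m$. Maxima in the box never exceed the true maxima, and the two agree in the row $\rho(m)$. So the first row of the box whose maximum reaches $v$ gives $\rho(m)$ and $\Lambda(m)$. If there is no such row, then $\rho(m)=\infty$.

In the first case, continue with $[l_1,\Lambda(m)]\times[r_1,\rho(m)]$ for the larger values of $m$, and with $[\Lambda(m),l_2]\times[\rho(m),r_2]$ for the smaller ones. In the second case, $\rho$ is infinite for all smaller values, and the larger ones keep the box.

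At each of the $O(\log T)$ depths, the sides of the boxes have total length $O(T+k)=O(T)$. In all, we make $O(T\log^2T)$ evaluations of $p$. □

For the other pieces we round the weights upwards. This is the usual trimming of trade-off curves [15].

**Proposition 5.** *Let $1/T\le\varepsilon\le1$. After $\tilde O(T/\varepsilon^2)$ preprocessing, a list of plans on any given window can be computed in time $\tilde O(1/\varepsilon^2)$, with the following property. For every plan of weight $w$ on the window, some listed plan has weight at most $(1+\varepsilon)w$ and no smaller profit.*

*Proof.* Let $H=\lceil\log_2T\rceil\ge 1$ and $q=1+\varepsilon/(6H)$. Divide the weights into the $\tilde O(1/\varepsilon)$ classes $\{0\}$ and $[q^i,q^{i+1})$.

At each node of the tree of windows, keep a list of labellings for each pair of end states. The lists at the leaves are complete. To combine two adjacent windows, concatenate all compatible pairs, and keep the most profitable labelling for each pair of end states and each class. A labelling is stored as its weight, its profit and two pointers, so a combination takes time $\tilde O(1/\varepsilon^2)$.

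A discarded labelling is replaced by one with no smaller profit and at most $q$ times its weight. Any window is a union of at most $2H$ nodes, which we combine from left to right. At most $3H$ trimmings are nested, and $q^{3H}\le e^{\varepsilon/2}\le1+\varepsilon$. Return the labellings with the entry state of a plan. □

We can now describe the scheme. Let
$$\Gamma=\{0\}\cup\{\lfloor(1+\varepsilon)^i\rfloor:i\ge0\}.$$
Taking the nearest power of $1+\varepsilon$ on either side shows that:

- (A) for every real $y\ge0$, some $g\in\Gamma$ satisfies $(1-\varepsilon)y-1\le g\le y$;
- (B) for every integer $w\ge0$, some $g\in\Gamma$ satisfies $w\le g\le(1+\varepsilon)w$.

A *link* $(l,r,w,g)$ records a plan on $(l,r]$ of weight at most $w$ and profit at least $g\theta$, where $\theta$ is the unit defined below.

---

**Algorithm 1** Approximation for an estimate $V>0$ of $\Pi$

1. Put $\theta=\varepsilon^2V$, $S=\lfloor2/\varepsilon^2\rfloor$ and $\Gamma_S=\Gamma\cap[1,S]$.
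2. Do the following for each $l<T$, each $w\in\Gamma\cap[0,k]$ and each $g\in\Gamma_S$. Say that $r>l$ *passes* if the list of Proposition 5 for $(l,r]$ contains a plan of weight at most $w$ and profit at least $g\theta$. Say that $r=l$ fails. If $T$ passes, find by bisection an $r$ that passes while $r-1$ fails, and record the link $(l,r,w,g)$.
3. Record the link $(t-1,t,1,g)$ for each $t$ and each $g\in\Gamma_S$ with $c_t(0,1)\ge g\theta$.
4. Put $h_0\equiv0$. For $s=1,\dots,S$, let $h_s(r)$ be the least of the following numbers, or $\infty$ if none is at most $k$:
   - $h_{s-g}(l)+w$, for the links $(l,r',w,g)$ with $r'\le r$ and $g\le s$;
   - $(\mathcal E_{g\theta}h_{s-g})(r)$, for $g\in\Gamma_S$ with $g\le s$.
5. For the largest $s$ with $h_s(T)<\infty$, trace back the minimizers and join the corresponding plans.

---

**Proposition 6.** *For arbitrary data and $0<\varepsilon<1$, a plan on $(0,T]$ of weight at most $k$ and profit at least $(1-\varepsilon)\Pi$ can be found deterministically in time $\tilde O(T/\varepsilon^4)$. Its scenario consumes at least $(1-\varepsilon)F(k)$.*

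*Proof.* The second assertion follows from the first by (4). It suffices to obtain the factor $1-10\varepsilon$ for $\varepsilon\le1/10$. If $\varepsilon<1/T$, we use Remark 1.

*The estimate.* Let $p^*\ge0$ be the largest profit of a single piece of weight at most $k$. It is found by scanning the peaks and by Step 2 of Proposition 4 with $h\equiv0$ and $m=k$. We have $p^*\le\Pi\le Tp^*$. If $p^*=0$, the plan labelled $(0,0)$ throughout is optimal. Otherwise we run Algorithm 1 for $V=2^ip^*$, $0\le i\le\log_2T$, and keep the best plan. One of these values satisfies $V\le\Pi<2V$.

*Running time and feasibility.* There are $\tilde O(T/\varepsilon^2)$ links, and each costs $\tilde O(1/\varepsilon^2)$. Each $h_s$ is nonincreasing. It is computed by one scan of the links, $\tilde O(1/\varepsilon)$ uses of Proposition 4 and prefix minima. The total is $\tilde O(T/\varepsilon^4)$. By induction on $s$, a finite $h_s(r)$ corresponds to a plan on $(0,r]$ of weight at most $h_s(r)\le k$ and profit at least $s\theta$. So every run returns a feasible plan.

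*Quality.* Assume $V\le\Pi<2V$ and split an optimal plan into pieces. Their profits are nonnegative, since any piece can be deleted. Call a piece *large* if its profit exceeds $\varepsilon V$, and *small* otherwise. There are fewer than $2/\varepsilon$ large pieces. Let $B$ be the total weight of the small ones.

If $B>0$, sort the small pieces of positive weight by nondecreasing ratio of profit to weight. Delete the shortest initial segment of weight at least $3\varepsilon B$. Without its last piece, this segment has weight less than $3\varepsilon B$ and ratio at most $\Pi/B$. Its last piece has profit at most $\varepsilon V$. So we lose at most $4\varepsilon\Pi$, and the remaining small pieces weigh at most $(1-3\varepsilon)B$.

The large pieces divide the remaining small pieces into consecutive groups. Call each large piece and each nonempty group an *object*. There are at most $4/\varepsilon+1\le5/\varepsilon$ objects, and they lie in disjoint windows. To an object whose pieces have total profit $y\theta$, assign a number $g$ as in (A), and drop the object if $g=0$. The sum $s^*$ of these numbers is at most $\Pi/\theta<2/\varepsilon^2$, so $s^*\le S$. Moreover,
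$$s^*\theta\ge(1-\varepsilon)(1-4\varepsilon)\Pi-\frac5\varepsilon\,\theta\ge(1-10\varepsilon)\Pi .$$

It remains to show that $h_{s^*}(T)$ is finite. Each object is represented by a transition of step 4, as follows.

- A large episode is represented by $\mathcal E_{g\theta}$, with no increase in weight.
- A large peak is represented by a link of step 3, with the same weight.
- Consider a group of weight $w^*$ in a window $(l,r^*]$. By (B), there is $w\in\Gamma$ with
$$\lfloor(1+\varepsilon)w^*\rfloor\le w\le(1+3\varepsilon)w^* ,$$
and $w\le B\le k$. By Proposition 5, every $r\ge r^*$ passes the test for $(l,w,g)$. The bisection stops at an $r$ such that $r-1$ fails, so $r\le r^*$. The link $(l,r,w,g)$ represents the group.

The transitions for the groups have total weight at most $(1+3\varepsilon)(1-3\varepsilon)B\le B$. So all the transitions together weigh at most $k$. Applying them in time order, and using that each $h_s$ is nonincreasing, gives $h_{s^*}(T)\le k$. □

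# 6 Solving the robust problem

Let $\Phi(x)=Cx+C^gF_x(k)$ and $N=2+\max(N^p_{max},N^w_{max},N^b_{max})$. We combine Section 5 with a known type of cutting-plane method for convex integer minimization in fixed dimension [14]. We use two published results.

- In fixed dimension, integer linear programming is polynomial. Moreover, given a rational polytope, one can find in polynomial time either an integer point in it, or a nonzero integer vector $a$ such that $a\cdot y$ varies on it by at most a constant ([13], [18, Section 18.4]).
- A closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume [11].

**Proposition 7.** *Suppose that the data are rational, with at most $L$ bits each over a common denominator. An optimal design is obtained from $O(\log N)$ exact solutions of the recourse problem. A design of cost at most $1/(1-\varepsilon)$ times the optimum is obtained from $O(\log N)$ uses of Proposition 6. The remaining work is $O(T\log N)$ operations plus time polynomial in $L+\log T$.*

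*Proof.* Put $\varepsilon=0$ in the exact case. To *query* $x$ is to compute a plan $(z,\delta)$ for it. For this fixed plan, each term $\phi_{z_t}$ in (3) is a maximum of affine functions of the design, and $\kappa$ is linear in the design. Choose in each maximum a function that is active at $x$. In time $O(T)$, this gives an affine function $\ell_x$ such that $\ell_x\le\Phi$ on all designs and $\ell_x(x)\ge(1-\varepsilon)\Phi(x)$.

After each query, add the cut $\ell_x(y)<\ell_x(x)$. On integer points it can be written $a\cdot y\le a\cdot x-1$, with $a$ integer. Suppose that the cuts eventually exclude all designs. Then some query $x$ excludes an optimal design $x^*$, so
$$\ell_x(x)\le\ell_x(x^*)\le\Phi(x^*).$$
The query $\bar x$ with the least $\ell_{\bar x}(\bar x)$ therefore satisfies $(1-\varepsilon)\Phi(\bar x)\le\Phi(x^*)$.

We now show how to exclude all integer points of a polytope $P$ lying in an affine lattice subspace of dimension $n\le3$, starting from the box of designs. Volumes are measured in lattice coordinates, so the initial volume is $O(N^n)$. If $n=0$, one query suffices. Otherwise, repeat the following.

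1. Find the affine hull of the integer points of $P$, using a constant number of integer programs. If it is empty, stop. If its dimension is less than $n$, recurse in it and stop. Otherwise $\mathrm{vol}(P)\ge1/n!$.
2. Let $o$ be the centroid of $P$, and apply the first result above to $(P+o)/2$. If it returns a vector, the integer points of $P$ lie in a constant number of hyperplanes. Recurse in each and stop.
3. Otherwise we have an integer point $x=(y+o)/2$ with $y\in P$. Query it and add its cut to $P$.

In the last case, the body $(P+y)/2\subseteq P$ has centroid $x$ and volume $2^{-n}\mathrm{vol}(P)$. So the cut removes at least a fraction $2^{-n}/e$ of the volume of $P$. The loop thus makes $O(\log N)$ queries. The recursion has depth at most three and bounded branching, so there are $O(\log N)$ queries in all. Every cut has coefficients with $O(L+\log T)$ bits, which gives the bound on the remaining work. □

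# 7 Conclusion

For one battery bank, a constant fuel price and one budget on the demand, the recourse problem does not require quadratic time. It can be approximated to any fixed accuracy in near-linear time, and so can the robust sizing problem when the data have $O(\log T)$ bits over a common denominator. For integer data, solving it exactly for all budgets has the complexity of $(\max,+)$-convolution, up to logarithmic factors.

These results are asymptotic and we report no experiments. The algorithm of [3] has very large constants, and we have not tried to optimize the power of $1/\varepsilon$. We leave open whether a near-linear scheme exists with time-dependent fuel prices, or with separate budgets on demand, sun and wind.

# Annex 1. Convolution of $\kappa$-concave sequences

We prove the reduction used in Proposition 3(b). The covering by squares is due to Bringmann and Cassis [9], who then compute sumsets. We replace that last step by a rounding, so that any convolution algorithm for small entries can be used.

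Let $f,g$ be $\kappa$-concave integer sequences, with $\kappa\ge1$ an integer. Extend them with a sufficiently steep negative slope to $\{0,\dots,n\}$, where $n$ is the least power of two that is large enough. This preserves $\kappa$-concavity and the required entries of $f\star g$.

Let $\hat f,\hat g$ be their least concave majorants and let $\hat h=\hat f\star\hat g$. Merging the slopes gives, in linear time, a monotone lattice path $(i_m,j_m)$ with $i_m+j_m=m$ and $\hat h(m)=\hat f(i_m)+\hat g(j_m)$. Put
$$\sigma(i,j)=\hat h(i+j)-\hat f(i)-\hat g(j)\ge0 .$$
A pair with $\sigma>2\kappa$ is worse for $f\star g$ than the point of the path with the same sum, so it can be ignored. Let $Z^+$ be the set of such pairs with $i>i_{i+j}$, and $Z^-$ the set of those with $i<i_{i+j}$.

The set $Z^+$ is closed under increasing $i$ and decreasing $j$. Indeed, let $m=i+j$ and $i>i_m$, so that $j<j_m$. Both moves keep the pair on the same side of the path. When the move stays in the grid, concavity gives, respectively,
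$$\hat h(m+1)-\hat h(m)\ge\hat f(i_m+1)-\hat f(i_m)\ge\hat f(i+1)-\hat f(i),$$
$$\hat h(m-1)-\hat h(m)\ge\hat g(j_m-1)-\hat g(j_m)\ge\hat g(j-1)-\hat g(j).$$
So neither move decreases $\sigma$. Symmetrically, $Z^-$ is closed under decreasing $i$ and increasing $j$.

Starting from $[0,n]^2$, process a square $[a,a+s]\times[b,b+s]$ as follows, where $P=(a,b+s)$ and $Q=(a+s,b)$.

- If $s=1$, evaluate its four points.
- Otherwise, if $P\in Z^+$ or $Q\in Z^-$, discard it, since all its points can be ignored.
- Otherwise, if $\sigma(P),\sigma(Q)\le2\kappa$, accept it.
- In the remaining case, split it into four.

A square that is split has $Q\in Z^+$ and $P\notin Z^+$, or $P\in Z^-$ and $Q\notin Z^-$. Among the squares with given $s$ and $a+b$, the corner $Q$ of each is the corner $P$ of the next. So at most two of them are split. Hence $O(n/s)$ squares of side $s$ are visited, and the total side length is $O(n\log n)$.

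In an accepted square, the concave function $\psi(t)=\hat f(a+t)+\hat g(b+s-t)$ takes its values on $\{0,\dots,s\}$ in an interval of length $2\kappa$. The excesses of $\hat f$ and $\hat g$ over their chords are nonnegative and add up to the excess of $\psi$ over its chord. So each is at most $2\kappa$. The slopes $\lambda,\lambda'$ of these two chords satisfy $s|\lambda-\lambda'|=|\psi(s)-\psi(0)|\le2\kappa$.

On the square, $f(i)-\lambda i$ therefore varies by at most $3\kappa$, and $g(j)-\lambda j$ by at most $5\kappa$. Put
$$f'(i)=\lfloor2(f(i)-\lambda i)\rfloor,\qquad g'(j)=\lfloor2(g(j)-\lambda j)\rfloor .$$
Up to additive constants, these sequences have entries in $\{0,\dots,10\kappa\}$. Since $f$ and $g$ are integer,
$$f(i)+g(j)=\Big\lceil\tfrac12\big(f'(i)+g'(j)\big)+\lambda(i+j)\Big\rceil .$$
So $f'\star g'$ determines the convolution of $f$ and $g$ on the square. Taking the maximum over all accepted and evaluated squares gives $f\star g$. □

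# Annex 2. Complexity of the recourse problem

The construction is in the spirit of the reductions to maximum consecutive subsums in [10].

**Proposition 8.** *Fix $\gamma\in(0,1)$. Let $f,g$ be sequences of length $n$ with entries in $\{0,\dots,U\}$, where $1\le U\le n^{O(1)}$. The following instances, with integer data and $\kappa=3U$, can be built in linear time.*

*(a) An instance with $T=2n$ in which $F(j)=2Uj+(f\star g)(j-1)$ for $1\le j<2n$.*

*(b) Given also a sequence $h$ of length $2n-1$ with entries in $\{0,\dots,U\}$, an instance with $T=4n$ in which $F(2n)=4Un+\max_m[(f\star g)(m)+h(m)]$.*

*Proof.* Take $x^b=1$, $K=E^{in}=E^{out}=3U/\gamma$ and $\hat D_t=-K$ for all $t$. A period at its nominal demand then fills the battery and uses no fuel.

We define a block for any sequences $f$ on $\{0,\dots,a\}$ and $g$ on $\{0,\dots,b\}$. It consists of one period with $\Delta=0$, followed by periods numbered $1,\dots,a+b+1$. Put
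$$B_{a-i}=-f(i),\qquad B_{a+1+i'}=3U+g(i'),$$
and choose $\Delta_t$ so that $\hat D_t+\Delta_t=2U+B_t-B_{t-1}$. This number is at least $U$.

Under the greedy operation, which is optimal by the proof of Proposition 1, a maximal run $(l,r]$ of raised periods starts with a full battery. It consumes
$$\big(2U(r-l)+B_r-B_l-3U\big)^+ .$$
Call the run *central* if $l=a-i$ and $r=a+1+i'$ with $i,i'\ge0$. A central run has length $i+i'+1$ and consumes $2U(r-l)+f(i)+g(i')$. Any other run has $B_r-B_l\le U$ and consumes at most $2U(r-l-1)$. At most one run is central.

Let $1\le j\le a+b+1$. A scenario with at most $j$ raised periods that is not a single central run of length $j$ consumes at most $2U(j-1)+2U=2Uj$. So the worst consumption of the block with budget $j$ is $2Uj+(f\star g)(j-1)$. This proves (a).

For (b), append a second block, built from the reversal of $h$ and the one-term sequence $(0)$. The blocks are independent, since the first period of each fills the battery. Each has $2n-1$ periods that can be raised, and raising a period never reduces consumption. So the budget $2n$ may be split as $j_1+j_2=2n$ with $1\le j_1,j_2\le2n-1$. With $m=j_1-1$, the two blocks consume
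$$2Uj_1+(f\star g)(m)\qquad\text{and}\qquad 2Uj_2+h(m).$$
Maximizing the sum over $m$ proves (b). □

By (b), the recourse problem for a single budget decides whether $f\star g$ lies below a given sequence. It is shown in [10] that time $O(n^\alpha)$ for this decision problem gives time $\tilde O(n^{1+\alpha/2})$ for convolution with polynomially bounded entries. So an exact near-linear algorithm, even for a single budget, would give an $\tilde O(n^{3/2})$ convolution algorithm.
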